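# Price Paths of the Oki–Sato Auction under Linear Frictions: Infinite, Exponential, and PSPACE-Hard Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Oki and Sato (2026) proposed an ascending auction for markets with payment frictions. Each iteration computes, in strongly polynomial time, a direction for the prices from the VCG prices of an auxiliary market. We determine how many iterations this direction rule can require for unit-demand buyers with linear payments. All our constructions work with payment slopes arbitrarily close to one.

With its stated step-size rule, the auction can run forever on two goods and five buyers, contrary to the finite convergence theorem of Oki and Sato. The same market gives a negative answer to their open problem on polyhedral convex potentials. Recomputing the direction at every change of demand restores termination on linear unit-demand markets, and the worst case for $n$ buyers is then $2^{\Theta(n)}$ iterations. The lower bound holds for every step-size rule that keeps the targeted over-demanded set fixed within a step. Finally, for both the stated and the repaired auction, deciding whether a given buyer ever demands a given good is PSPACE-hard.

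## 1 Introduction

The ascending auctions of Demange, Gale and Sotomayor [DGS], Gul and Stacchetti [GS] and Ausubel [Au] find minimum Walrasian prices by raising the prices of over-demanded goods at a common speed. This can fail when taxes or fees make the same price cost different buyers different amounts. The auctioneer must then choose a speed for each good.

Oki and Sato [OS] give a rule for this choice that covers all strong substitutes valuations. Their auction raises every price in the minimal maximally over-demanded set. The logarithms of the speeds are read off from the minimum equilibrium prices of an auxiliary frictionless market. They state that the auction terminates, give no polynomial bound for general frictions, and ask whether a convex potential governs its dynamics.

We show that no polynomial bound is possible for this rule and that the requested potential need not exist. Both obstructions appear with unit-demand buyers and arbitrarily small proportional frictions.

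### 1.1 Our Contributions

We call the auction of [OS] *lazy*, because it keeps a direction for as long as the targeted set of goods stays the same. The *eager* auction uses the same direction rule but recomputes the direction whenever a demand set changes. Every result below concerns unit-demand buyers with linear payments.

**(1) Non-termination.** On a market with two goods and five buyers, the lazy auction performs infinitely many iterations, and its prices converge to a non-equilibrium vector (Theorem 3.1). Hence [OS, Theorem 3.1] is false as stated.

**(2) Non-existence of a potential.** The same market admits no potential of the kind requested in [OS, Problem 6.2] (Theorem 3.2).

**(3) A tight exponential bound.** The eager auction stops within $O(n^7 8^n)$ iterations (Theorem 4.1). Conversely, some markets require $2^{\Omega(n)}$ iterations under every step-size rule that keeps the targeted set fixed within a step (Theorem 5.1). These markets have polynomial encoding length and bounded supplies, and each buyer values at most two goods.

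**(4) Hardness of the path.** For both auctions, it is PSPACE-hard to decide whether a given buyer ever demands a given good (Theorem 5.2).

The main tool for the lower bounds is an *amplifier*. This is a good that responds to the arrival of $w$ buyers by sending $2w-2$ buyers to another good, and that takes them back when the $w$ buyers leave. Amplifiers let a market with bounded supplies run a circuit for exponentially many steps, although its prices only rise.

| Payments | Step rule | Worst-case iterations for $n$ unit-demand buyers |
|---|---|---|
| Frictionless | lazy | polynomial [GS, OS] |
| Linear | lazy | infinite (Theorem 3.1) |
| Linear | eager | $2^{\Theta(n)}$ (Theorems 4.1 and 5.1) |

### 1.2 Comparison with Related Literature

Oki and Sato observe that demand can shift inside the over-demanded set, and they illustrate this with an example that has two changes of direction. We show that such shifts can recur exponentially or infinitely often.

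Alkan [Al], Dütting, Henzinger and Weber [DHW], and Balkanski, En and Faenza [BEF] give other price-raising algorithms for markets with frictions. The polynomial bounds claimed in the last two papers are questioned in [OS]. Those algorithms use different directions, and our results do not decide their running times. Our hardness result concerns the price path and does not imply that computing an equilibrium is hard.

### 1.3 Other Related Work

Exponentially long trajectories are known for successive shortest paths [Z, DS] and for fluid queuing networks [CCO]. Those constructions use capacities that span an exponential range. In a unit-demand market the corresponding quantities are numbers of buyers, so they are at most $n$. The amplifier is what overcomes this restriction.

Theorem 5.2 is in the spirit of the PSPACE-hardness results for homotopy methods [GPS] and the simplex method [APR, FS]. The halving argument in our upper bound is adapted from parametric optimization [Gu, HY]. The memory gate in Section 6 is the classical Muller C-element.

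**Organization of the Paper.** Section 2 defines the auctions. Section 3 analyzes the five-buyer market, and Section 4 proves the upper bound. Section 5 states the lower bounds and embeds a class of dynamical networks into markets. Section 6 builds circuits from these networks and completes the proofs. Section 7 concludes.

## 2 Preliminaries

### 2.1 Our Model

A *linear unit-demand market* has a set $N$ of $n$ buyers and a set $M$ of goods with integer supplies $s_j\ge1$. Buyer $i$ has a value $v_{ij}\ge0$ for good $j$, and she values a bundle by its best good. She pays $a_{ij}p_j$ for a unit of $j$, where $a_{ij}>0$ is the *slope*. Unspecified values are $0$ and unspecified slopes are $1$. We write $\chi_j$ for a unit vector and $s(X)=\sum_{j\in X}s_j$.

Buyer $i$ is *active* at $p$ if $\max_j(v_{ij}-a_{ij}p_j)>0$. Let $A_i(p)$ be the set of maximizing goods if she is active, and $\emptyset$ otherwise. We say that she *demands* the goods in $A_i(p)$. These sets describe the minimal demand bundles used in [OS].

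### 2.2 Over-demandedness and Directions

The over-demand function
$$\mathcal O(X;p)=|\{i:\emptyset\ne A_i(p)\subseteq X\}|-s(X)$$
is supermodular, so it has a least maximizer $X^*=X^*(p)$. Let $N^*=N^*(p)=\{i:\emptyset\neq A_i(p)\subseteq X^*\}$. Comparing $X^*$ with $X^*\setminus Y$ gives
$$|\{i\in N^*:A_i(p)\cap Y\ne\emptyset\}|>s(Y)\qquad(\emptyset\ne Y\subseteq X^*).\tag{1}$$
By the same comparison, $X^*=M$ if and only if, for every nonempty $Y\subseteq M$, more than $s(Y)$ buyers demand a good in $Y$.

Suppose that $X^*\neq\emptyset$. The direction $d=d(p)$ of [OS, Algorithm 2] is zero outside $X^*$. On $X^*$, the vector $(\log d_j)_j$ is the least minimizer of
$$\Lambda(\ell)=\sum_{i\in N^*}\max\Big\{0,\ \max_{j\in A_i(p)}(-\log a_{ij}-\ell_j)\Big\}+\sum_{j\in X^*}s_j\ell_j .$$
This is the unit-demand case of [OS, Theorem 4.3 and Lemma 4.10]. When $X^*=M$, it follows directly by substituting $z=\mathbf 1+\gamma\ell$ in their problem $(D_2)$. By [OS, Theorem 4.4], the direction satisfies the *local stability condition* (LSC): $X^*(p+\lambda d)=X^*(p)$ for all small $\lambda\ge0$.

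For $\sigma\in\mathbb Z_+^{X^*}$, a *$\sigma$-assignment* at $p$ gives each buyer of $N^*$ either nothing or one good that she demands, so that exactly $\sigma_j$ buyers receive $j$. Its weight is the sum of $-\log a_{ij}$ over the assigned pairs. Let $W(\sigma;p)$ be the maximum weight. Writing $s$ also for its restriction to $X^*$, put
$$S=\{s\}\cup\{s+\chi_j:j\in X^*\},\qquad r_i=\min_{j\in A_i(p)}a_{ij}d_j\quad(i\in N^*).$$

Part (i) of the next lemma is Leonard's description of minimum prices [L].

**Lemma 2.1.** *The following hold.*

*(i) $\log d_j=W(s+\chi_j;p)-W(s;p)$ for each $j\in X^*$.*

*(ii) Consider an optimal $\sigma$-assignment with $\sigma\in S$. If $i$ receives $j$, then $a_{ij}d_j=r_i\le1$. If $i\in N^*$ receives nothing, then $r_i\ge1$.*

*Proof.* By (1) and Hall's theorem, $\sigma$-assignments exist for all $\sigma\in S$. Minimizing $\Lambda$ is the dual of the linear program for $W(s;p)$. By total unimodularity, the value of this program with supply $s+\lambda\chi_j$ is affine in $\lambda\in[0,1]$. Its right derivative at $0$ is the least value of $\ell_j$ among dual optima. This proves (i).

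By (i), $\log d$ is also dual optimal for each supply $s+\chi_j$. Part (ii) is complementary slackness. ∎

### 2.3 Step Sizes

**Definition 2.2.** A *run* starts at $p=\mathbf 0$. While $X^*(p)\neq\emptyset$, it performs an *iteration*, which replaces $p$ by $p+\bar\lambda d(p)$. The step size $\bar\lambda>0$ must keep $X^*(p+\lambda d(p))$ constant for $0\le\lambda<\bar\lambda$.

- The *lazy auction* takes the largest such $\bar\lambda$.
- The *eager auction* takes the largest $\bar\lambda$ for which every $A_i(p+\lambda d(p))$ is constant for $0<\lambda<\bar\lambda$.

The lazy auction is [OS, Algorithm 1], whose iterations end when $X^*$ changes or the current direction violates LSC. The eager auction is a run by LSC. We parametrize a run by *time* $t$, so that an iteration lasts $\bar\lambda$ and has $\dot p=d$.

## 3 A Market with Five Buyers

Fix $\rho>1$ and let $\hat p=(\rho,1)$. The market $\mathcal M_\rho$ has two goods of unit supply and the following slopes. A dash marks a good of value zero, and all other values are $v_{ij}=1+a_{ij}\hat p_j$.

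| Buyer | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Good 1 | $1$ | – | $1$ | $\rho^2$ | $\rho$ |
| Good 2 | – | $1$ | $1$ | $\rho$ | $\rho^2$ |

### 3.1 Non-termination

**Theorem 3.1.** *For every $\rho>1$, the lazy auction on $\mathcal M_\rho$ performs infinitely many iterations and converges to $\hat p$. Every equilibrium price vector exceeds $\hat p$ in both coordinates.*

*Proof.* Put $g=\hat p-p$. The utility of buyer $i$ for a good $j$ that she values is $1+a_{ij}g_j$. In these coordinates the market is symmetric under exchanging the two goods.

Suppose that $g>0$. Buyer 4 demands good 1 if and only if $\rho g_1\ge g_2$, and buyer 5 demands good 2 if and only if $\rho g_2\ge g_1$. Hence $X^*=M$ on the cone
$$C=\{g>0:\ \rho^{-1}\le g_1/g_2\le\rho\}.$$
For positive $g$ outside $C$, one good is demanded by only one buyer, so $X^*\ne M$.

Consider an iteration that starts at $g=\gamma(\rho,1)$ with $\gamma>0$, as the first one does. Buyers 1, 3 and 4 demand only good 1, buyer 2 demands only good 2, and buyer 5 demands both. Therefore
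$$W(s;p)=W(s+\chi_1;p)=0,\qquad W(s+\chi_2;p)=-2\log\rho .$$
Lemma 2.1 gives $d=(1,\rho^{-2})$. After a step of length $\lambda$,
$$\rho g_2-g_1=\lambda(1-\rho^{-1}),\qquad \rho g_1-g_2=\gamma(\rho^2-1)-\lambda(\rho-\rho^{-2}).$$
So the iteration crosses $C$ and ends on the opposite boundary ray, with
$$\bar\lambda=\frac{\gamma\rho^2(\rho+1)}{\rho^2+\rho+1},\qquad g=\kappa\gamma\,(1,\rho),\qquad\text{where }\kappa=\frac{\rho}{\rho^2+\rho+1}.$$
By symmetry, after $r$ iterations $g$ equals $\kappa^r(\rho,1)$ or $\kappa^r(1,\rho)$. Since $0<\kappa<1$, the first claim follows.

In an equilibrium, at least one of buyers 3, 4 and 5 receives nothing. For that buyer $1+a_{ij}g_j\le0$ for both goods, so $g<0$. ∎

For $\rho=2$, the successive prices are $(0,0),\ (12/7,3/7),\ (90/49,45/49),\dots$, with limit $(2,1)$.

In the middle of each iteration, buyer 3 switches goods. The dual solution that defined the direction then ceases to be optimal, but LSC continues to hold. The proof of [OS, Proposition 5.3] treats that solution as optimal until the iteration ends, and this is the step that fails.

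### 3.2 Potential Functions

Let $\underline p$ be the minimum equilibrium price vector, and let $D(p)$ be the Minkowski sum of the buyers' sets of optimal bundles. Problem 6.2 of [OS] asks for a polyhedral convex function $L$ on $\mathbb R_+^M$ and positive vectors $\delta(p)$ that satisfy two conditions. The first is
$$\partial L(p)=\delta(p)\circ\big(s-\operatorname{conv}D(p)\big)\qquad(p\le\underline p),\tag{2}$$
where $\circ$ is the componentwise product. The convex hull is implicit in [OS].

**Theorem 3.2.** *For every $\rho>1$, no polyhedral convex $L$ and positive $\delta$ satisfy (2) for $\mathcal M_\rho$.*

*Proof.* By Theorem 3.1, $\mathbf 0<\hat p<\underline p$. Near $\hat p$, every optimal bundle is a single good. Thus $D(\hat p)$ lies on the line $x_1+x_2=5$, and (2) makes $\partial L(\hat p)$ a segment. Since $L$ is polyhedral, near $\hat p$ we have
$$L(p)=L(\hat p)+\max_{y\in\partial L(\hat p)}\langle y,p-\hat p\rangle .$$
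So near $\hat p$ the function $L$ is differentiable off a single line.

However, buyers 3, 4 and 5 are indifferent along three different lines through $\hat p$. On each of them $D(p)$ has more than one element, so (2) makes $L$ non-differentiable. This is a contradiction. ∎

## 4 Finite Convergence of the Eager Auction

**Theorem 4.1.** *On every linear unit-demand market with $n$ buyers, the eager auction stops within $O(n^7 8^n)$ iterations.*

Its output is then $\underline p$, since the proof of [OS, Theorem 3.2] uses only LSC.

For an eager iteration, let $p$ be its start, $p'$ its end and $p^\circ$ any interior point. By continuity, for each buyer $i$,
$$A_i(p')\supseteq A_i(p^\circ)\quad\text{or}\quad A_i(p')=\emptyset.\tag{3}$$
A *phase* is a maximal sequence of consecutive iterations that start with the same pair $(X^*,N^*)$. The first lemma follows the argument of [GS] and [OS, Proposition 5.1].

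**Lemma 4.2.** *There are at most $n^2$ phases.*

*Proof.* Let $X=X^*(p)$. During the iteration, inactive buyers stay inactive, and a buyer who demands a good outside $X$ keeps demanding it. Together with (3), this gives
$$\mathcal O(Y;p')\le\mathcal O(Y;p^\circ)\le\mathcal O(X;p^\circ)\le\mathcal O(X;p)\qquad(Y\subseteq M).$$
So the maximum over-demand does not increase. If it is unchanged, then $X^*(p')$ maximizes $\mathcal O(\cdot;p^\circ)$ and hence contains $X$. If in addition $X^*(p')=X$, then $N^*(p')$ is a subset of $N^*(p)$ of the same size, and the phase continues.

Thus at each new phase either the maximum over-demand decreases, or it is unchanged and $|X^*|$ increases. Both quantities lie in $\{1,\dots,n\}$. ∎

Now fix a phase. We evaluate all functions of the prices only at the starting points of its iterations.

**Lemma 4.3.** *For each $\sigma\in S$, the value $W(\sigma;\cdot)$ is nondecreasing during the phase.*

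*Proof.* For $i\in N^*$ we have $A_i(p^\circ)=\{j\in A_i(p):a_{ij}d_j=r_i\}$. By Lemma 2.1(ii), an optimal $\sigma$-assignment at $p$ is still valid at $p^\circ$. If the phase continues at $p'$, all buyers in $N^*$ are active there, so the assignment is valid at $p'$ by (3). ∎

**Lemma 4.4.** *For each $\sigma\in S$, the function $W(\sigma;\cdot)$ takes at most $4n^28^n$ values during the phase.*

*Proof.* Let $B\subseteq N^*$, and let $\sigma\in\mathbb Z_+^{X^*}$ be any vector with coordinate sum $|B|$. Let $W_B(\sigma;p)$ be the maximum weight of a $\sigma$-assignment that serves exactly the buyers in $B$, or $-\infty$ if there is none.

We first show that the finite values of $W_B(\sigma;\cdot)$ occur in nondecreasing order. Let $\mu$ be such an assignment at $p$, and let $\nu$ be one at a later point $p+\Delta$. Then $\Delta>0$ on $X^*$. Adding the two optimality inequalities of buyer $i$ gives
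$$a_{i\nu(i)}\Delta_{\nu(i)}\le a_{i\mu(i)}\Delta_{\mu(i)}.$$
Multiply over $i\in B$. The factor $\prod_j\Delta_j^{\sigma_j}$ cancels, so the weight of $\nu$ is at least that of $\mu$.

Let $R(b)$ be the largest number of finite values of any $W_B(\sigma;\cdot)$ with $|B|\le b$. Then $R(1)=1$. Split $B$ into parts $B_1,B_2$ of size at most $\lceil b/2\rceil$. We have
$$W_B(\sigma;\cdot)=\max_{\sigma'}\big(W_{B_1}(\sigma';\cdot)+W_{B_2}(\sigma-\sigma';\cdot)\big),$$
where $\sigma'$ ranges over at most $\prod_j(\sigma_j+1)\le2^b$ vectors. Where it is finite, each term is a sum of two nondecreasing sequences, so it takes at most $2R(\lceil b/2\rceil)$ finite values. Therefore $R(b)\le2^{b+1}R(\lceil b/2\rceil)$, which gives
$$R(n)\le2^{2n+2\lceil\log_2n\rceil}\le4n^24^n.$$
Finally, $W(\sigma;\cdot)$ is the maximum of at most $2^n$ functions $W_B(\sigma;\cdot)$. ∎

*Proof of Theorem 4.1.* By Lemma 2.1(i), the direction changes within a phase only if $W(\sigma;\cdot)$ changes for some $\sigma\in S$. Since $|S|\le n$, Lemmas 4.3 and 4.4 allow at most $4n^38^n$ such changes.

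Suppose that an iteration is followed by another in the same phase with the same direction. Some demand set differs between $p^\circ$ and $p'$, for otherwise the step could have been longer. It belongs to a buyer $i\in N^*$, because the other buyers' demand sets are constant for all $\lambda>0$. By (3), a new good $j$ has caught up with her best goods, so $a_{ij}d_j<r_i$. Thus $r_i$ decreases, while no other $r_{i'}$ increases. For a fixed direction each $r_i$ has fewer than $n$ possible values. So at most $n^2$ consecutive iterations of a phase share a direction.

Multiplying these two bounds by the bound of Lemma 4.2 proves the theorem. ∎

## 5 Lower Bounds via Threshold Networks

We now state the two lower bounds. In both, $\varepsilon>0$ is an arbitrary fixed rational number. Call a linear unit-demand market *$\varepsilon$-simple* if its data are rational, its slopes lie in $[1-\varepsilon,1+\varepsilon]$, its supplies are at most $200$, and each buyer values at most two goods.

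**Theorem 5.1.** *For every $k\ge1$, there is an $\varepsilon$-simple market with $O(k)$ buyers and goods, and with encoding length polynomial in $k$, on which every run has at least $2^k$ iterations.*

**Theorem 5.2.** *Given an $\varepsilon$-simple market, a buyer $i$ and a good $j$, it is PSPACE-hard to decide whether $i$ demands $j$ at some point on the price path. This holds for both the lazy and the eager auction.*

**Remark 5.3.** Both lower bounds also hold with unit supplies, if each buyer may value a bounded number of goods. Replace each good by $s_j$ identical copies. By uniqueness of $X^*$ and Lemma 2.1(i), every copy follows the price of the original good.

The proofs are completed in Section 6. In this section we reduce the auction to a simpler dynamical system.

### 5.1 Networks and Trajectories

Fix a horizon $T\ge1$ and a number $0<\eta\le1/10$. A *network* has nodes $1,\dots,G$ and arcs $e=(x,y)$ with $x<y$. Parallel arcs are allowed. Each node $x$ has an integer *offset* $c_x$ and an integer $K_x\ge0$. Each arc $e$ has a rational *threshold* $b_e\in[-T,T]$ and a *sign* $\varsigma_e\in\{\pm1\}$.

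**Definition 5.4.** A *trajectory* consists of continuous functions $\xi_x,\theta_e:[0,T]\to\mathbb R$ and functions $f_e:[0,T]\to\{0,1\}$. Between finitely many breakpoints, the $\xi_x$ and $\theta_e$ are affine and the $f_e$ are constant. Initially $\xi_x(0)=0$ and $\theta_e(0)=b_e$. Parallel arcs with the same threshold and sign have the same $\theta_e$. Away from the breakpoints, the following conditions hold.

- **(T1)** $|\dot\xi_x|\le1$ and $0<\varsigma_e\dot\theta_e\le\eta$.
- **(T2)** For $e=(x,y)$, we have $f_e=0$ if $\xi_x<\theta_e$, and $f_e=1$ if $\xi_x>\theta_e$.
- **(T3)** The *surplus* $z_x=c_x+\sum_{e\text{ into }x}f_e-\sum_{e\text{ out of }x}f_e$ satisfies
$$z_x<0\Rightarrow\dot\xi_x=-1,\qquad z_x<K_x\Rightarrow\dot\xi_x\le0,\qquad z_x>0\Rightarrow\dot\xi_x\ge0,\qquad z_x>K_x\Rightarrow\dot\xi_x=1.$$

Thus a node moves according to its surplus, and it sends one unit along each outgoing arc whose threshold it has passed. The thresholds drift slowly in prescribed directions.

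### 5.2 The Market of a Network

Put $V_x=\eta^{2x}$, $\alpha=1-\eta$ and $U=10T$. Write $\deg(x)$ for the total degree of $x$ and $\operatorname{out}(x)$ for its out-degree.

Each node $x$ becomes a good of supply $s_x=\deg(x)+K_x+|c_x|+1$. It has *local* buyers, who have value $U$ for $x$ and value no other good. They are:

- $H_x=s_x+c_x-\operatorname{out}(x)-K_x\ge1$ *fast* buyers, of slope $1/(1+V_x)$;
- $K_x$ buyers of slope $1$;
- $s_x+1$ *slow* buyers, of slope $1/(1-V_x)$.

Each arc $e=(x,y)$ becomes a good of unit supply. Define
$$\beta_e=\big(1+\tfrac12\varsigma_e\eta V_x\big)p_y+V_xb_e,\qquad \pi_e=p_e+\min\{0,V_xb_e\}.$$
The arc has two buyers, whose values and slopes are given by their utilities:

- the *tail buyer* has utility $U-\alpha p_x$ for $x$ and $U-\alpha\pi_e$ for $e$;
- the *head buyer* has utility $U-\alpha\beta_e$ for $y$ and $U-\alpha\pi_e$ for $e$.

All slopes lie in $[1-2\eta,1+2\eta]$. The good $e$ is there to force an iteration to end whenever $p_x$ crosses $\beta_e$, even under the lazy rule.

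**Proposition 5.5.** *The following hold for this market.*

*(i) Every run with finitely many iterations lasts until at least time $T$. It yields a trajectory with*
$$\xi_x=(p_x-t)/V_x,\qquad \theta_e=(\beta_e-t)/V_x\quad\text{for }e=(x,y),$$
*in which each $f_e$ is constant during each iteration.*

*(ii) In such a run, the head buyer of $e=(x,y)$ demands $y$ at time $t\le T$ if and only if $\xi_x(t)\ge\theta_e(t)$.*

*(iii) The lazy and eager auctions have the same price path on $[0,T]$.*

*Proof.* We show that every run maintains, up to time $T$, the invariant
$$|p_x-t|\le V_xt\ \text{ for all }x,\qquad \pi_e=\min\{p_x,\beta_e\}\ \text{ for all }e=(x,y).\tag{4}$$
It holds at $t=0$. Whenever it holds with $t\le T$, all buyers are active and both buyers of each arc $e$ demand $e$. Each node good $x$ is demanded by its $s_x+1$ slow buyers. These groups of buyers are disjoint, so $X^*=M$ and the run does not stop.

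Consider an iteration that starts at a time $t_0<T$ at which (4) holds. Fix an optimal $s$-assignment at its start. We use Lemma 2.1(ii) throughout.

*Node goods.* If $d_x>1+V_x$, no local buyer of $x$ is assigned. At most $\deg(x)<s_x$ other buyers value $x$, which is a contradiction. If $d_x<1-V_x$, all $s_x+1$ slow buyers are assigned, which is also impossible. Hence $|d_x-1|\le V_x$.

*Arc goods.* We have $X^*=M$ during the iteration, so both buyers of $e$ keep demanding $e$. Thus
$$\pi_e\le\min\{p_x,\beta_e\}\tag{5}$$
throughout the iteration, with equality at $t_0$. It follows that $d_e\le\max\{d_x,\dot\beta_e\}\le(1+\eta^2)^2<1/\alpha$. Both buyers therefore have $r_i<1$ and are assigned, and exactly one of them receives $e$. Set $f_e=0$ if the tail buyer receives $x$, and $f_e=1$ if the head buyer receives $y$.

If $f_e=0$, the tail buyer demands both $x$ and $e$ at $t_0$, and $\alpha d_x=r_i\le\alpha d_e$. Hence $\pi_e\ge p_x$ throughout the iteration, and (5) gives $\pi_e=p_x\le\beta_e$. If $f_e=1$, the same argument for the head buyer gives $\pi_e=\beta_e\le p_x$. This preserves (4) and proves (T2).

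*Thresholds.* We have $|\dot\xi_x|\le1$ and
$$\dot\theta_e=\tfrac12\varsigma_e\eta\,d_y+(d_y-1)/V_x.$$
Since $|d_y-1|\le V_y\le\eta^2V_x$ and $\eta\le1/10$, (T1) follows.

*Speeds.* The number of assigned local buyers of $x$ is
$$s_x-\sum_{e\text{ into }x}f_e-\sum_{e\text{ out of }x}(1-f_e)=H_x+K_x-z_x.$$
This gives the four implications of (T3):

- If $z_x<0$, a slow buyer is assigned, so $d_x\le1-V_x$.
- If $z_x<K_x$, a local buyer who is not fast is assigned, so $d_x\le1$.
- If $z_x>0$, a local buyer who is not slow is unassigned, so $d_x\ge1$.
- If $z_x>K_x$, a fast buyer is unassigned, so $d_x\ge1+V_x$.

This proves (i), and (ii) follows from (4).

For (iii), consider a lazy iteration, truncated at time $T$. Each function $p_x-\beta_e$ is affine and does not change sign on it. So this function vanishes either identically or at no interior point. By (4), all demand sets are constant in the interior. The lazy and eager steps therefore agree up to time $T$. The eager auction reaches that time by Theorem 4.1 and (i). ∎

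## 6 Simulating Circuits

Let $T=2^k$ with $k\geq 1$, and divide time into *slots* $(\tau,\tau+1)$ for $\tau=0,\dots,T-1$. A *signal* $\phi$ assigns a bit $\phi(\tau)$ to each slot.

A *cable* of width $w$ is a set of $w$ parallel arcs, and its *load* is the sum of their values $f_e$. The cable *carries $\phi$ with margin $\lambda$* if, for every $\tau$, its load is $w\phi(\tau)$ at all but finitely many times in $(\tau+\lambda,\tau+1-\lambda)$. At other times the load may be anywhere in $[0,w]$. A *sink* is a node with $c=K=0$ and no outgoing arcs.

The lemmas below hold for every trajectory. We omit the subscript of the node under discussion.

### 6.1 Amplifiers

An *amplifier* has parameters $w\ge3$ and $\lambda>2\eta T$. It is a node with $c=K=w-2$, one incoming cable of width $w$, and one outgoing cable of width $2w-2$. Half of the outgoing arcs have threshold $0$ and sign $+1$. The other half have threshold $\lambda$ and sign $-1$.

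The two thresholds drift towards each other. A node that rests on the lower threshold must rise with it, so it must hold a surplus of at least $K$. A node that rests on the upper threshold must fall with it, so it must give up that surplus. The $K$ units released in this way are added to the input.

**Lemma 6.1.** *If the incoming cable carries $\phi$ with margin $\lambda$, then the outgoing cable carries $\phi$ with margin $2\lambda$.*

*Proof.* Let $I$ and $F$ be the incoming and outgoing loads, so that $z=w-2+I-F$. Let $\theta_0$ and $\theta_1$ be the rising and the falling threshold. By (T1), $0\le\theta_0<\theta_1\le\lambda$ on $[0,T]$.

If $\xi<0$, then $F=0$ and $z>0$, so $\dot\xi\ge0$. If $\xi>\lambda$, then $F=2w-2$ and $z\le0<K$, so $\dot\xi\le0$. Hence $\xi\in[0,\lambda]$ at all times.

Suppose that $I=0$ on an interval. Whenever $\xi>\theta_0$, we have $F\ge w-1$, so $z<0$ and $\dot\xi=-1$. Thus, after at most $\lambda$ time units, $\xi\le\theta_0$ holds for the rest of the interval. Where $\xi<\theta_0$, we have $F=0$ by (T2). On a subinterval where $\xi=\theta_0$, we have $\dot\xi>0$. Then $z\ge K$ by (T3), and again $F=0$.

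Suppose that $I=w$ on an interval. Whenever $\xi<\theta_1$, we have $F\le w-1$, so $z>K$ and $\dot\xi=1$. Thus, after at most $\lambda$ time units, $\xi\ge\theta_1$ holds for the rest of the interval. Where $\xi>\theta_1$, we have $F=2w-2$. On a subinterval where $\xi=\theta_1$, we have $\dot\xi<0$. Then $z\le0$, and again $F=2w-2$. ∎

A *wire* is a chain of three amplifiers with $w=3,4,6$. It turns a cable of width $3$ into a cable of width $10$.

### 6.2 Relays

A *relay* has a type and parameters $h>0$ and $b\in\{0,-2h\}$. It is a node with two incoming cables of width $10$ and the following outgoing arcs, all of sign $+1$:

- $40$ *lower stops* of threshold $b$ and $40$ *upper stops* of threshold $b+2h$, all leading to a private sink;
- at most two *output* cables of width $3$, of threshold $b+h$.

The type determines $c$ and $K$. It also determines a *command* $u(\tau)$ from the number of input signals that equal $1$ in slot $\tau$.

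| Type | $c$ | $K$ | $u$ (no input is 1) | $u$ (one is 1) | $u$ (both are 1) |
|---|---|---|---|---|---|
| AND | 29 | 0 | $-1$ | $-1$ | $+1$ |
| OR | 39 | 0 | $-1$ | $+1$ | $+1$ |
| HOLD | 39 | 10 | $-1$ | $0$ | $+1$ |

A constant input $0$ is obtained by omitting the cable. A constant input $1$ is obtained by omitting the cable and adding $10$ to the offset. In the analysis we count this $10$ as incoming load.

The *ideal position* $\xi^\circ$ starts at $0$ and moves with velocity $u(\tau)$ in slot $\tau$, except that it stops at the ends of $[b,b+2h]$.

**Lemma 6.2.** *Suppose that the inputs have margin $\lambda\ge\eta$, and let $e$ be an output arc. At every time in $[0,T]$,*
$$\xi^\circ>b+h+6\lambda T\ \Rightarrow\ \xi>\theta_e,\qquad \xi^\circ<b+h-6\lambda T\ \Rightarrow\ \xi<\theta_e.$$

*Proof.* Each threshold stays within $\eta T\le\lambda T$ of its initial value. So it suffices to prove that $|\xi-\xi^\circ|\le5\lambda T$.

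Let $I\in[0,20]$ be the total incoming load and $F\in[0,6]$ the total output load. Put $\zeta=c-40+I-F\in[-17,19]$. This is the surplus when all lower stops and no upper stops have $f_e=1$. Call a time *good* if its distance from the integers exceeds $\lambda$. At almost every good time, the table gives
$$u=-1\Rightarrow\zeta<0,\qquad u=0\Rightarrow0<\zeta<K,\qquad u=+1\Rightarrow\zeta>K.$$

Suppose that $\xi-\xi^\circ>\eta T$ at such a time. Then $\xi$ is above all lower stops, so $z\le\zeta$. We check that $\dot\xi\le\dot\xi^\circ$.

- If $u=-1$, then $\dot\xi=-1$.
- If $u=0$, then $\dot\xi\le0=\dot\xi^\circ$.
- If $u=+1$ and $\xi^\circ<b+2h$, then $\dot\xi^\circ=1$.
- If $u=+1$ and $\xi^\circ=b+2h$, then $\xi$ is above all stops. So $z=\zeta-40<0$ and $\dot\xi=-1$.

If $\xi-\xi^\circ<-\eta T$, then $\xi$ is below all upper stops, so $z\ge\zeta$. The symmetric four cases give $\dot\xi\ge\dot\xi^\circ$. In the last of them, $\xi$ is below all stops and $z=\zeta+40>K$.

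Hence, while $|\xi-\xi^\circ|$ exceeds $\eta T$, it can grow only at times that are not good. Those times have total length at most $2\lambda T$, and the growth rate is at most $2$. So $|\xi-\xi^\circ|\le\eta T+4\lambda T\le5\lambda T$. ∎

We use relays in two ways, always with $14\lambda T\le1/28$.

**Logic gates.** Take $b=0$ and $h=7\lambda T$. A nonzero command brings $\xi^\circ$ to the corresponding end of $[0,2h]$ within time $2h$, and a zero command leaves it in place. By Lemma 6.2, the output cables carry a signal with margin $14\lambda T$. For AND and OR, this signal is the conjunction and the disjunction of the inputs, respectively. For HOLD, it is the common value of the inputs when they agree, and otherwise its own previous value (initially $0$).

**Delays.** Take type OR with one input constantly $0$, and let $h\le T/2$ be a positive integer. In each slot, $\xi^\circ$ either rests at an end of $[b,b+2h]$ or moves between consecutive integers. Its distance from $b+h$ at time $t$ is therefore at least the distance from $t$ to the integers. So the output cables carry, with margin $6\lambda T$, the signal that equals $1$ in the slots where $\xi^\circ>b+h$.

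### 6.3 Circuits and the Counter

A *circuit* is an acyclic arrangement of logic gates and delays. Trees of OR gates with one constant input $0$ reduce every fan-out to at most two, at a constant-factor cost in size. We turn a circuit into a network by using a relay for each gate or delay and a wire for each connection. The final output cable leads to a sink.

Number the $G$ nodes of the network in topological order, and put
$$\lambda_x=(14T)^{x-G-2}\quad(1\le x\le G+1),\qquad \eta=\min\{\lambda_1/(3T),\ \varepsilon/2\}.$$
Build node $x$ with the parameter $\lambda=\lambda_x$.

**Proposition 6.3.** *In every trajectory, the output cables of each relay carry the signal prescribed by the circuit, with margin at most $1/28$. The associated market is $\varepsilon$-simple, has $O(G)$ buyers and goods, and can be constructed in time polynomial in $G$ and $k$.*

*Proof.* Suppose that the cables entering an amplifier or relay $x$ carry the right signals with margin $\lambda_x$. By Lemmas 6.1 and 6.2, its output cables do so with margin $14T\lambda_x=\lambda_{x+1}$. Since $\lambda_{G+1}=1/(14T)\le1/28$, the first claim follows by induction.

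Every node has $\deg(x)\le106$, $K_x\le10$ and $|c_x|\le59$. This bounds the supplies by $200$ and the number of buyers per node by a constant. The slopes are within $2\eta\le\varepsilon$ of one. All numbers have $O(G^2k)$ bits. ∎

Write $\tau=\sum_{i=1}^kB_i(\tau)2^{k-i}$ in binary, and let $B_0\equiv0$.

**Lemma 6.4.** *A circuit of size $O(k)$ produces the signals $B_i$ and $\neg B_i$ for all $1\le i\le k$.*

*Proof.* The signals $B_0$ and $\neg B_0$ are constants. Suppose that $B_i$ and $\neg B_i$ are available for some $i<k$, and let $h=2^{k-i-1}$. The pair $(B_i,B_{i+1})$ cycles through $00,01,10,11$, spending $h$ slots at each value.

Feed $\neg B_i$ into a delay with parameters $h$ and $b=0$. In each period, its ideal position rises from $0$ to $2h$ and falls back. The position exceeds $h$ in the second and third quarters, so the output is $E=B_i\oplus B_{i+1}$. Feeding $B_i$ into a delay with $b=-2h$ gives the mirror image, whose output is $\neg E$. Then
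$$B_{i+1}=(B_i\wedge\neg E)\vee(\neg B_i\wedge E),\qquad \neg B_{i+1}=(B_i\wedge E)\vee(\neg B_i\wedge\neg E).$$
Each digit thus costs a constant number of gates. ∎

*Proof of Theorem 5.1.* Apply Proposition 6.3 to the circuit of Lemma 6.4 with output $B_k$. A run with infinitely many iterations satisfies the claim. Any other run yields a trajectory by Proposition 5.5.

In that trajectory, the load of the output cable alternates between $0$ and $3$ from each slot to the next. The load is constant during an iteration, so there are at least $T=2^k$ iterations. ∎

### 6.4 Proof of Theorem 5.2

We reduce from deciding the truth of $Q_1y_1\cdots Q_ky_k\,\psi(y_1,\dots,y_k)$, where each $Q_i$ is a quantifier and $\psi$ is in conjunctive normal form. This problem is PSPACE-complete [SM].

**The circuit.** By Lemma 6.4, a circuit of polynomial size produces $\Phi_k=\psi(B_1,\dots,B_k)$. For $i=k,\dots,1$, define
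$$P_i=\mathrm{HOLD}(\Phi_i\wedge\neg B_i,\ \Phi_i\vee B_i),\qquad
\Phi_{i-1}=\begin{cases}P_i\wedge\Phi_i&\text{if }Q_i=\forall,\\ P_i\vee\Phi_i&\text{if }Q_i=\exists.\end{cases}$$
The signal $P_i$ copies $\Phi_i$ when $B_i=0$ and keeps its value when $B_i=1$.

We claim that, in every slot with $B_{i+1}=\dots=B_k=1$, the signal $\Phi_i$ is the truth value of
$$Q_{i+1}y_{i+1}\cdots Q_ky_k\ \psi(B_1,\dots,B_i,y_{i+1},\dots,y_k).$$
This holds for $i=k$. Assume it for $i$, and let $\tau$ be a slot with $B_i=\dots=B_k=1$. The last earlier slot with $B_i=0$ is $\tau-2^{k-i}$, and it agrees with $\tau$ in all other digits. So $P_i(\tau)$ and $\Phi_i(\tau)$ are the truth values for $y_i=0$ and $y_i=1$. This proves the claim for $i-1$.

Add a final AND gate with inputs $\Phi_0$ and $B_1\wedge\dots\wedge B_k$. Let $x$ be its relay and $e=(x,y)$ one of its output arcs. Consider either auction on the associated market. By Proposition 5.5, the two auctions agree on $[0,T]$ and yield a trajectory.

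- If the formula is false, the command of $x$ is always $-1$, so $\xi_x^\circ\equiv0$. Lemma 6.2 gives $\xi_x<\theta_e$ throughout $[0,T]$. So the head buyer of $e$ does not demand $y$ in this interval.
- If the formula is true, the command is $+1$ in the last slot. Lemma 6.2 gives $\xi_x>\theta_e$ at time $T-3/4$, so she demands $y$ at that time.

**Excluding later times.** We have $|p_y-t|\le\eta^2T<1/4$ on $[0,T]$. Hence $p_y$ reaches $T-1/2$ at some time $t^*\in(T-3/4,T)$.

Lower the head buyer's values for $e$ and $y$ by a common constant, chosen so that her utility for $y$ vanishes at $p_y=T-1/2$. Her new value for $y$ is positive, and her value for $e$ is larger because $b_e>0$. The modified market is therefore still $\varepsilon$-simple.

Before $t^*$ she remains active, and all demand sets are unchanged. So each auction follows its original path up to $t^*$. From $t^*$ on, her utility for $y$ is nonpositive, and she does not demand $y$.

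Thus, in the modified market, she demands $y$ at some point if and only if the formula is true. The reduction takes polynomial time by Proposition 6.3. ∎

## 7 Concluding Remarks

On linear unit-demand markets, the direction rule of Oki and Sato can fail to terminate with lazy steps and has worst case $2^{\Theta(n)}$ with eager steps. No step-size rule that keeps $X^*$ fixed within a step avoids the exponential lower bound. A polynomial auction within their framework would therefore need a different direction rule.

Our results leave three questions unanswered. The lower bound does not cover every direction that satisfies LSC. The upper bound is proved only for unit-demand buyers with linear payments. Finally, we have not shown that the problem in Theorem 5.2 belongs to PSPACE, because we have no polynomial bound on the encoding length of intermediate prices.
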